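# Sharp Limits on Compressing Higher-Order Hypergraph Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Hypergraph Learning (HOHL) penalizes a sum of powers of skeleton Laplacians. Weihs, Bertozzi and Thorpe observed that this sum is the Laplacian of a signed graph, and proposed carrying over to it the numerical methods of Laplace learning. We determine how far this is possible for sparsification, and for compression of any kind, when the top power $p$ exceeds two. With $n$ vertices and skeleton weights in $[1,W]$, the best factor to which $m$ bits can determine the energy is
$$1+W^{p-2}\,n^{p-3}\,(n^2/m)^{\max\{2,\,2p-3\}},$$
up to logarithmic factors, for $Cn^{3/2}\log^{10}n\le m\le cn^2$. For unweighted hypergraphs, a constant factor therefore costs about $n^{(p+1)/2}$ bits if $2<p\le5/2$, about $n^{(5p-9)/(2p-3)}$ bits if $5/2\le p\le3$, and order $n^2$ bits if $p\ge3$. For $p\le4$ the lower bound applies even to approximately solving the semi-supervised problem. The upper bounds are attained by one reweighted subgraph per level, which does not depend on $p$.

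**Keywords:** Hypergraph learning, Semi-supervised learning, Spectral sparsification, Sketching lower bounds, Electrical flows

**MSC:** 05C50, 05C65, 68Q17, 65F50

## 1 Introduction

Laplacian regularization scales to dense data partly because graphs can be compressed. Every weighted graph on $n$ vertices has a reweighted subgraph with $O(n)$ edges whose Dirichlet energy agrees with the original, on every function, up to a constant factor [3, 20]. This subgraph is computed before any label is seen, and it serves for every later choice of labels.

Higher-Order Hypergraph Learning (HOHL) [22] replaces the Dirichlet energy by a sum of powers of Laplacians, one for each hyperedge size. In [23, Section 3.4.3], Weihs, Bertozzi and Thorpe show that the resulting matrix is again a Laplacian, possibly with signed weights. They infer that the computational tools of Laplace learning carry over to HOHL. They also identify large hyperedges, which make the skeleton graphs dense, as a practical obstacle. Their experiments use powers up to four.

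It is natural to ask whether sparsification is among the tools that carry over. One cannot simply sparsify each skeleton in the usual way, because $t\mapsto t^p$ does not preserve the order of matrices when $p>1$. This leaves open whether a better subgraph, or some other data structure, could succeed.

In this paper, we answer the question for every top power $p>2$. With the default powers $p_k=k$, the third level already admits no compression beyond a constant factor. At the fourth level, a small constant fraction of $n^2$ bits leaves the energy undetermined by a factor of order $n$. Between the powers two and three compression is possible, and its cost changes form at $p=5/2$.

### 1.1 Contributions

1. **Lower Bounds for Arbitrary Encodings:** We construct uniform hypergraphs that force a trade-off between memory and accuracy, for every power $p>2$ and every polynomial range of weights.

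2. **Lower Bounds for Semi-Supervised Learning:** For $2<p\le4$, the same trade-off holds for any method that only has to return a labelling of nearly minimal energy.

3. **One Sparsifier for All Powers:** We construct a reweighted subgraph that attains the trade-off, up to logarithmic factors, for all $p>2$ simultaneously.

4. **Sharp Thresholds:** We obtain the exact exponent of the memory needed for a constant-factor approximation, with transitions at $p=5/2$ and $p=3$.

### 1.2 Related works

Spectral sparsifiers were introduced in [20] and reduced to linear size in [3]. Their use in graph-based learning is studied in [6, 17], and their effect on polynomial filters in graph neural networks in [12]. Sparsifiers are also known for random-walk polynomials [8], which are Laplacians with nonnegative weights, and for the first-order nonlinear hypergraph energy [19]. Neither class contains the HOHL energy.

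On the side of lower bounds, [1] shows that general positive semi-definite forms admit no nontrivial sketch valid for all vectors, and [7] gives tight bounds for Laplacians. We use the counting method of these works. The new task is to separate *powers* of Laplacians when the Laplacians themselves agree up to a constant. We are not aware of earlier published bounds of this kind for $p>2$.

Our upper bound follows Reis and Rothvoss [15] in removing edges by repeated partial colouring; see [9] for a version with linear side constraints. Keeping the lowest eigenpairs fixed through linear constraints on the weights is due to Babecki, Steinerberger and Thomas [2].

To control the remaining frequencies, we decompose electrical flows into a locally low-dimensional part and a small remainder. This is related in spirit to the localization theorem of [18] and to Kleiner's finite-dimensionality theorem for harmonic functions [11]. The proof borrows the divisible sandpile [13], correlated random partitions [10, 14], and the use of entropy to control gradients [4].

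## 2 Background

We first fix notation and state the results that we use without proof. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_z$ for the indicator of a vertex $z$.

### 2.1 Laplacians and flows

Let $G=(V,E,w)$ be a simple graph with positive weights. Orient each edge $e=uv$ arbitrarily and set $b_e=\delta_u-\delta_v$. The Laplacian is $L=\sum_e w_eb_eb_e^\top$, with pseudoinverse $L^+$. The *flow* of $x\in\mathbb R^V$ is the vector $Jx\in\mathbb R^E$ with entries $w_eb_e^\top x$. For $\zeta\in\mathbb R^E$ we write
$$L[\zeta]=\sum_e\zeta_ew_eb_eb_e^\top,\qquad\text{so that}\qquad L[\zeta]x=\sum_e\zeta_e(Jx)_e\,b_e .$$

### 2.2 Matrix inequalities and partial colouring

A function $\varphi$ on $[0,\infty)$ is *operator monotone* if $0\preceq A\preceq B$ implies $\varphi(A)\preceq\varphi(B)$. Examples are $t^s$ for $0\le s\le1$ (the Löwner–Heinz theorem) and $t/(1+t)$; see [5, Chapter V]. It follows that
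$$\vartheta(t)=\frac{\sqrt t}{1+\sqrt t}$$
is operator monotone. It is also concave and bounded by one.

**Theorem 2.1** (Gaussian series [21, Theorem 4.1.1]). *Let $X_e$ be $n\times n$ matrices and let $g_e$ be independent standard Gaussians. Then*
$$\mathbb E\Big\|\sum_eg_eX_e\Big\|\le\sqrt{2\log(2n)}\;\max\Big\{\Big\|\sum_eX_eX_e^\top\Big\|,\Big\|\sum_eX_e^\top X_e\Big\|\Big\}^{1/2}.$$

**Theorem 2.2** (Partial colouring [16, Lemma 9]). *There is $c_*>0$ such that the following holds for all large $N$. Let $\mathcal H\subseteq\mathbb R^N$ be a subspace of codimension at most $c_*N$. Every closed symmetric convex subset of $\mathcal H$ with standard Gaussian measure at least $1/2$ in $\mathcal H$ contains a point of $[-1,1]^N$ with at least $c_*N$ coordinates equal to $-1$.*

The cited lemma gives coordinates in $\{-1,1\}$. The form above follows by changing the sign of the point if necessary.

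## 3 Main results

### 3.1 Hypergraphs and HOHL

Consider a hypergraph on a set $V$ of $n$ vertices, with hyperedges of size at most $q+1$. Following [23], two vertices are adjacent in the skeleton graph $G^{(k)}$ when some hyperedge of size $k+1$ contains both. We allow the skeleton edges to carry weights. If $L^{(k)}$ is the Laplacian of $G^{(k)}$, the HOHL energy is
$$\mathcal E(u)=u^\top\mathcal Lu,\qquad \mathcal L=\sum_{k=1}^q\lambda_k\big(L^{(k)}\big)^{p_k}.$$

### 3.2 Sketches and labelling schemes

An *encoding of size $b$* assigns a string of $b$ bits to every such weighted hypergraph. The parameters $n,q,\lambda_k,p_k$ and the range of weights are public, and there is no restriction on running time. We consider two requirements on the decoder.

- A **sketch with distortion $K$** recovers from the string a function $f$ with $\mathcal E(u)\le f(u)\le K\mathcal E(u)$ for all $u\in\mathbb R^V$.
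- A **labelling scheme with ratio $K$** receives the string and any labels in $\{-1,1\}$ on any subset of $V$. It returns a real-valued extension of the labels whose energy is at most $K$ times the minimum over all extensions.

### 3.3 Assumptions

**Assumption on the powers.**

- **P.1** The number of levels $q\ge1$ and the powers $0<p_1<\dots<p_q$ are fixed, $p:=p_q>2$, and all $\lambda_k>0$.

**Assumption on the weights.**

- **W.1** All skeleton weights lie in $[1,W]$, where $W\le n^\gamma$ for a fixed $\gamma\ge0$.

The case $W=1$ is the unweighted skeleton of [23]. Larger weights occur when skeletons are added together, as in [23, Algorithm 1].

Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change from line to line and depend only on $q$, the powers and $\gamma$.

### 3.4 Main results

All bounds are expressed through
$$\kappa_p(m)=W^{p-2}\,n^{p-3}\left(\frac{n^2}{m}\right)^{\max\{2,\,2p-3\}}.$$

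#### 3.4.1 Lower bounds

**Theorem 3.1** (Lower bound for arbitrary encodings). *Assume that P.1 and W.1 hold, and let $n\le m\le n^2$.*

1. *Every sketch of size at most $cm$ has distortion at least $c\,\kappa_p(m)$.*
2. *If $p\le4$, every labelling scheme of size at most $cm$ has ratio at least $c\,\kappa_p(m)$.*

*Both statements hold already for connected $(q+1)$-uniform hypergraphs with skeleton weights in $\{1,W\}$.*

#### 3.4.2 Matching upper bounds

For a positive semi-definite matrix $M$, define the seminorm
$$|x|_M=\|\vartheta(M)^{1/2}Mx\|.$$
Its square is comparable to $x^\top M^{5/2}x$ at frequencies below one and to $x^\top M^2x$ at frequencies above one. This is the source of the transition at $5/2$.

**Theorem 3.2** (One sparsifier for all powers). *Let $L$ be the Laplacian of a graph on $n$ vertices whose weights satisfy W.1. Let $n^{3/2}\le m\le n^2$ and $0<\varepsilon\le1/4$. There is a reweighted subgraph with at most $C\varepsilon^{-1}m\log^9n$ edges whose Laplacian $\tilde L$ satisfies:*

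1. *$\tilde Lx=Lx$ for every eigenvector $x$ of $L$ with eigenvalue at most $(m/n^2)^2$;*
2. *$\|(\tilde L-L)x\|\le\varepsilon\,(n^{3/2}/m)\,|x|_L$ for every $x$.*

**Theorem 3.3** (Optimal sketches). *Assume that P.1 and W.1 hold, and let $n^{3/2}\le m\le n^2$. There is an encoding of size at most $Cm\log^{10}n$ that gives a sketch with distortion, and a labelling scheme with ratio, at most $C(1+\kappa_p(m))$.*

The decoder applies an explicit scalar filter to the sparsifier of each level. Since $\kappa_p(m)$ is a fixed power of $m$, Theorems 3.1 and 3.3 determine the optimal distortion up to a power of $\log n$.

#### 3.4.3 The cost of a constant factor

Define
$$m_p=n^2\min\Big\{1,\ \big(W^{p-2}n^{p-3}\big)^{1/\max\{2,\,2p-3\}}\Big\}.$$

**Corollary 3.4** (Sharp threshold). *Assume that P.1 and W.1 hold, and fix $K\ge1$. There is $c_K>0$ such that:*

1. *Every sketch with distortion $K$ has size at least $c_Km_p$.*
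2. *For some hypergraph, every signed graph on $V$ whose Laplacian lies between $\mathcal L$ and $K\mathcal L$ has at least $c_Km_p/\log n$ edges. So does every weighted graph on $V$ whose Laplacian $\tilde L$ satisfies $\mathcal L\preceq\lambda_q\tilde L^p\preceq K\mathcal L$.*
3. *For every hypergraph and every $0<\varepsilon\le1/4$, the skeletons have reweighted subgraphs with at most $C\varepsilon^{-1}m_p\log^9n$ edges in total such that*
$$(1-\varepsilon)^3\mathcal L\preceq\sum_{k=1}^q\lambda_k\big(\tilde L^{(k)}\big)^{p_k}\preceq(1+\varepsilon)^3\mathcal L .$$

The last inequality also preserves the eigenvalues used in truncated HOHL and the precision matrix of the Gaussian prior used for active learning in [23]. For $2<p<3$, the corollary shows that compression ceases once $W$ reaches $n^{(3-p)/(p-2)}$. Table 1 summarizes the unweighted case.

| Top power | Bits for constant distortion | Distortion with $m$ bits |
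|---|---|---|
| $p=1$ (Laplace learning [3]) | $n$ | $1$ |
| $2<p\le5/2$ | $n^{(p+1)/2}$ | $1+n^{p+1}/m^2$ |
| $5/2\le p<3$ | $n^{(5p-9)/(2p-3)}$ | $1+n^{5p-9}/m^{2p-3}$ |
| $p=3$ | $n^2$ | $(n^2/m)^3$ |
| $p=4$ | $n^2$ | $n\,(n^2/m)^5$ |

*Table 1: Optimal compression for $W=1$, up to logarithmic factors. In the last column, $Cn^{3/2}\log^{10}n\le m\le cn^2$.*

## 4 Proofs

### 4.1 Lower bounds

The hard instances consist of a dense core with long thin tails attached. A smooth function on the tails induces a faint pattern on the core, and this pattern depends on how the tails are attached. A high power of the Laplacian heavily penalizes the wrong pattern.

Let $a\ge1$ and $h,\ell\ge q$ be integers with
$$4a(\ell+1)\le n,\qquad h\le c_1n,\tag{1}$$
where $c_1\le1/4$ will be fixed in Lemma 4.2. For $\Sigma\in\{-1,1\}^{h\times a}$, we define a graph $G_\Sigma$ on $n$ vertices.

- There are $2a$ disjoint *tails*, indexed by $j^\pm$ for $1\le j\le a$. Each has vertices $0,\dots,\ell$, and two of these are joined with weight one when their indices differ by at most $q$. Vertex $0$ is the *anchor* of the tail.
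- The remaining vertices form the *core* $V_0$, a complete graph with weights $W$. It contains $2h$ distinguished *hubs* $i^\pm$, for $1\le i\le h$.
- If $\Sigma_{ij}=1$, the hubs $i^\pm$ are joined with weight one to the anchors of $j^\pm$, respectively. If $\Sigma_{ij}=-1$, they are joined to the anchors of $j^\mp$.

Every edge lies in a clique on $q+1$ vertices. For an edge from an anchor to a hub, this holds because the anchor has $h\ge q$ neighbours in the core. Hence $G_\Sigma$ is the skeleton of the $(q+1)$-uniform hypergraph formed by these cliques. Its HOHL matrix is $\lambda_qL_\Sigma^p$, where $L_\Sigma$ is the Laplacian of $G_\Sigma$.

Exchanging all signs $\pm$ is an automorphism of every $G_\Sigma$. A function that is odd under it is described by $x=(\xi,t_1,\dots,t_a)$, with $\xi\in\mathbb R^h$ and $t_j\in\mathbb R^{\ell+1}$. It equals $\pm\xi_i$ at $i^\pm$, equals $\pm t_j$ on the tail $j^\pm$, and vanishes elsewhere. We call $\xi$ the *hub part* of $x$ and $v=(t_j(0))_j$ its *anchor part*.

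In these coordinates, $L_\Sigma$ acts on odd functions as the symmetric matrix $M_\Sigma$ given by
$$x^\top M_\Sigma x=\mu\|\xi\|^2-2\xi^\top\Sigma v+h\|v\|^2+\sum_jt_j^\top L_{\rm tail}\,t_j,\qquad \mu=W|V_0|+a.$$
The HOHL energy of the odd function is $2\lambda_q\,x^\top M_\Sigma^px$.

By (1), $\mu\ge Wn/2\ge\max\{4a,2h\}$. Let $M_0$ be the positive definite matrix obtained by omitting the term containing $\Sigma$. Since $\|\Sigma\|\le\sqrt{ah}\le\sqrt{\mu h}/2$, we have
$$\tfrac12M_0\preceq M_\Sigma\preceq\tfrac32M_0.\tag{2}$$

**Lemma 4.1** (Smooth extensions). *For every $\Sigma$ and $v\in\mathbb R^a$, there is $x$ with anchor part $v$ and hub part of norm at most $\|v\|$ such that, for all $s\ge1$,*
$$x^\top M_\Sigma^sx\le4(3q^3)^{s-1}h^2\ell^{3-2s}\|v\|^2 .$$

*Proof.* For a unit eigenvector $v$ of $\Sigma^\top\Sigma$, consider the vectors with $\xi=\alpha\Sigma v$ and $t_j=v_j\tau$, where $\alpha\in\mathbb R$ and $\tau\in\mathbb R^{\ell+1}$. They form an invariant subspace of $M_\Sigma$. As $v$ ranges over an orthonormal eigenbasis, these subspaces are mutually orthogonal, and so are their hub parts. It therefore suffices to treat one such $v$.

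We use the orthonormal coordinates $(\alpha\|\Sigma v\|,\tau)$, omitting the first if $\Sigma v=0$. The restriction of $M_\Sigma$ is then irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its lowest eigenvalue $\beta>0$ has an eigenvector $x$ with positive coordinates. Normalize it by $\tau(0)=1$.

Testing the Rayleigh quotient with $\alpha=0$ and $\tau(i)=i$ gives $\beta\le3q^3\ell^{-2}$. Summing the eigenvalue equation over the tail gives
$$\beta\sum_{i=0}^\ell\tau(i)=h-\alpha\|\Sigma v\|^2\le h.\tag{3}$$

Suppose that $\tau(i)>\max\{1,\tau(i-1)\}$. Sum the eigenvalue equation over the set $\{\tau\ge\tau(i)\}$, which does not contain $0$. Every edge leaving this set contributes a positive term, so (3) gives $\tau(i)-\tau(i-1)\le h$. Thus $\max\tau\le1+\ell h$, and (3) yields $\beta\|\tau\|^2\le2\ell h^2$.

Finally, $(\mu-\beta)\xi=\Sigma v$ and $\beta\le h\le\mu/2$, so $\|\xi\|\le2\sqrt{ah}/\mu\le1$. Therefore
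$$x^\top M_\Sigma^sx=\beta^s\|x\|^2\le2\beta^s\|\tau\|^2\le4\beta^{s-1}\ell h^2 .\qquad\square$$

The separation between two instances is measured by
$$\Lambda=\mu^{p-2}\max\{a,h\}\,\ell^{2p-3}h^{-2}.$$

**Lemma 4.2** (Separation of energies). *Let $c_1$ be sufficiently small. If $\Sigma$ and $\Sigma'$ differ in at least $ah/4$ entries, then some $x\ne0$ satisfies $x^\top M_{\Sigma'}^px\ge c\Lambda\,x^\top M_\Sigma^px$.*

*Proof.* Write $M=M_\Sigma$, $M'=M_{\Sigma'}$ and $\sigma=\|\Sigma-\Sigma'\|$. Since $\|\Sigma-\Sigma'\|_F^2\ge ah$, we have $\sigma^2\ge\max\{a,h\}$. Choose a unit vector $v$ with $\|(\Sigma-\Sigma')v\|=\sigma$, and let $x$ be its extension for $\Sigma$ from Lemma 4.1.

Let $P$ be the spectral projection of $M'$ onto $[\mu/16,\infty)$. We split
$$M'x=y+y',\qquad y=Mx,\quad y'=(M'-M)x,$$
and show that $Py'$ is large while $Py$ is small.

The vector $y'$ has hub part $(\Sigma-\Sigma')v$, anchor part $(\Sigma-\Sigma')^\top\xi$, and no other nonzero entries. Hence $\|y'\|^2\le2\sigma^2$. By (2), the hub part of $z=(I-P)y'$ has squared norm at most
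$$\frac2\mu\,z^\top M'z\le\frac18\|y'\|^2\le\frac{\sigma^2}4 .$$
The hub part of $y'$ has norm $\sigma$, so $\|Py'\|\ge\sigma/2$.

By (2) and Lemma 4.1 with $s=3$,
$$\|Py\|^2\le\frac{16}\mu\,y^\top M'y\le\frac{48}\mu\,x^\top M^3x\le\frac{1728\,q^6h^2}{\mu}.$$
Since $h/\mu\le2c_1$, we can fix $c_1$ so that this is at most $h/16\le\sigma^2/16$.

It follows that $\|PM'x\|\ge\sigma/4$, and therefore $x^\top M'^px\ge(\mu/16)^{p-2}\sigma^2/16$. Lemma 4.1 with $s=p$ completes the proof. $\square$

**Lemma 4.3** (Separation of minimizers). *Suppose that $p\le3$, or that $p\le4$ and $a(\ell+1)\le Ch$. Let $\Sigma$ and $\Sigma'$ differ in at least $ah/4$ entries. There are labels in $\{-1,1\}$ on the anchors with the following property: if one extension has energy within a factor $K$ of the minimum for both hypergraphs, then $K\ge c\Lambda$.*

*Proof.* We first find $v\in\{-1,1\}^a$ with
$$\|(\Sigma-\Sigma')v\|^2\ge\tfrac14\max\{a,h\}\,\|v\|^2.\tag{4}$$
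If $h\ge a$, a uniformly random $v$ gives the left side a mean of at least $ah$. If $a>h$, take the signs of a row of $\Sigma-\Sigma'$ that has at least $a/4$ nonzero entries. We label the anchor of $j^\pm$ by $\pm v_j$.

Replacing the common extension by its odd part preserves the labels and increases neither energy. By Lemma 4.1, we obtain $x$ with anchor part $v$ such that
$$x^\top M^px\le CKh^2\ell^{3-2p}\|v\|^2\qquad\text{for } M\in\{M_\Sigma,M_{\Sigma'}\}.\tag{5}$$

We claim that $\phi^\top M^{2-p}\phi\le C\mu^{2-p}$ for every unit vector $\phi$ supported on the hub coordinates. By (2), the hub block of $M^{-1}$ has norm at most $2/\mu$. For $p\le3$, the claim follows from Jensen's inequality.

For $3<p\le4$, let $z=M^{-1}\phi$, with hub part $\xi'$ and anchor part $v'$. On each tail, $z$ is harmonic away from the anchor, hence constant. The equations at the anchors then read $hv'=\Sigma^\top\xi'$, with $\Sigma'$ in place of $\Sigma$ for the second matrix. Thus
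$$\phi^\top M^{-2}\phi=\|z\|^2\le\big(1+a(\ell+1)/h\big)\|\xi'\|^2\le C\mu^{-2},$$
and Jensen's inequality again gives the claim.

By Cauchy–Schwarz, $(\phi^\top Mx)^2\le C\mu^{2-p}\,x^\top M^px$ for both matrices. The hub part of $(M_{\Sigma'}-M_\Sigma)x$ is $(\Sigma-\Sigma')v$. Choosing $\phi$ in this direction and using (4) and (5), we get $\max\{a,h\}\le CK\mu^{2-p}h^2\ell^{3-2p}$. $\square$

*Proof of Theorem 3.1.* Fix a sufficiently small $c_2\in(0,c_1]$ and choose the parameters as follows.

- If $p\le5/2$, take $\ell=q$, $a=\lfloor c_2n\rfloor$ and $h=\max\{q,\lfloor c_2m/n\rfloor\}$.
- If $p>5/2$, take $h=\lfloor c_2n\rfloor$, $a=\lceil c_2m/n\rceil$ and $\ell=\lfloor n/(4a)\rfloor-1$.

In both cases $h,\ell\ge q$, condition (1) holds, and $ah\ge cm$. In the first case, $\Lambda\ge c(Wn)^{p-2}n^3/m^2$. In the second, $\Lambda\ge c(Wn)^{p-2}n^{-1}(n^2/m)^{2p-3}$ and $a(\ell+1)\le Ch$. Hence $\Lambda\ge c\,\kappa_p(m)$ in either case.

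By Hoeffding's inequality, at most a fraction $e^{-ah/8}$ of all sign matrices differ from a given one in fewer than $ah/4$ entries. A greedy choice therefore gives at least $e^{ah/8}$ matrices that differ pairwise in at least $ah/4$ entries. For $c$ small, an encoding of size at most $cm$ assigns the same string to two of them, say $\Sigma$ and $\Sigma'$.

For a sketch with distortion $K$, this implies $\mathcal E_{\Sigma'}\le f\le K\mathcal E_\Sigma$, and Lemma 4.2 gives $K\ge c\Lambda$. A labelling scheme returns the same extension for both hypergraphs, and Lemma 4.3 gives $K\ge c\Lambda$. $\square$

### 4.2 A decomposition of electrical flows

Set $\Gamma=\gamma+6$. We call a graph *admissible* if it has at most $n$ vertices and all its weights lie in $[n^{-\Gamma},n^\Gamma]$. In this section we show that the electrical flows of an admissible graph are close in $\ell^1$ to a subspace that has low dimension near each vertex.

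For a connected graph and a nonempty set $U\subsetneq V$, let $\mathcal G_U$ be the inverse of the principal submatrix $L_{UU}$, extended by zero. It is symmetric and has nonnegative entries.

**Lemma 4.4** (A measure with constant exit time). *Let $G$ be connected with $N$ vertices, and let $1\le s<N$. There is $\nu\in[0,\infty)^V$ such that*
$$F_\nu(v):=\max_{1\le|U|\le s}(\mathcal G_U\nu)(v)=1\qquad\text{for all }v\in V.$$

*Proof.* Consider the box $\prod_v[0,2L_{vv}]$ and the map that sends $\nu$ to the point of the box nearest to $\nu+\mathbf 1-F_\nu$. By Brouwer's theorem, it has a fixed point $\nu$.

The choice $U=\{v\}$ shows that $F_\nu(v)\ge\nu(v)/L_{vv}$, so no coordinate of the fixed point is at its upper limit. Hence $F_\nu\ge1$ everywhere, with equality on the support of $\nu$.

For $|U|\le s$, the function $\mathcal G_U\nu$ vanishes outside $U$, is at most one on the support of $\nu$, and is harmonic at all other vertices. The maximum principle gives $\mathcal G_U\nu\le1$. $\square$

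**Lemma 4.5** (One level of the decomposition). *Let $G$ be connected and admissible with $N$ vertices, and let $r\ge2$ be an integer. There are a deterministic linear map $T$ on $\mathbb R^V$ with $\operatorname{rank}(I-T)\le4r^2+1$, and a random partition of $V$ into connected parts of size at most $\max\{1,N/r\}$, such that for all $x$,*
$$\|LTx\|_1\le4\|Lx\|_1,\qquad \mathbb E\sum_{e\ \mathrm{cut}}|(JTx)_e|\le C\log n\,\|Lx\|_1 .$$

*Proof.* If $N\le r$, take $T=0$ and the partition into singletons. Otherwise let $s=N/r$, and let $\nu$ be given by Lemma 4.4.

*Step 1: spreading a point mass.* For $z\in V$, let $g_z$ minimize
$$\tfrac12g^\top Lg-g(z)+\tfrac1s\sum_vg(v)\qquad\text{over }g\ge0.$$
A minimizer exists because $G$ is connected and $N/s>1$.

Put $\sigma_z=\delta_z-Lg_z$. The optimality conditions say that $\sigma_z\le1/s$, with equality on $U=\{g_z>0\}$. Outside $U$ we have $Lg_z\le0$. Thus $\sigma_z$ is a probability vector and $|U|\le s$. If $U$ is nonempty, then $g_z=\mathcal G_U(\delta_z-\sigma_z)\le\mathcal G_U\delta_z$. By Lemma 4.4 and the symmetry of $\mathcal G_U$, in all cases
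$$\nu^\top g_z\le1.\tag{6}$$

*Step 2: the map $T$.* Let $B$ and $S$ be the matrices with columns $g_z$ and $\sigma_z$, so that $LB=I-S$. We have $\|\sigma_z\|^2\le1/s$, and hence $\|S\|_F^2\le r$. Truncating the singular value decomposition gives a matrix $S_0$ of rank at most $4r^2$ with $\|S-S_0\|\le1/(2\sqrt r)$.

Each column of $(S-S_0)S$ has $\ell^1$ norm at most $\sqrt N\,(2\sqrt r)^{-1}s^{-1/2}=1/2$. Therefore $Y=(I-S^2+S_0S)^{-1}$ exists and has norm at most $2$ on $\ell^1$. Define $T=B(I+S)YL$. Then
$$LT=(I-S^2)YL=L-S_0SYL.$$
The first expression gives $\|LTx\|_1\le4\|Lx\|_1$. The second gives the rank bound, since $\ker L$ has dimension one.

Moreover, $Tx=\sum_zc_zg_z$ with $\sum_z|c_z|\le4\|Lx\|_1$. It remains to find a random partition for which the flow of each $g_z$ on the cut edges has expected $\ell^1$ norm at most $C\log n$.

*Step 3: the partition.* For each $v$, choose $U_v$ with $|U_v|\le s$ such that $f_v=\mathcal G_{U_v}\nu$ satisfies $f_v(v)=1$. Then $0\le f_v\le1$ and $Lf_v\le\nu$ on all of $V$. With $\alpha=3\log N$, define probability vectors $\pi_u$ by
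$$\pi_u(v)=e^{\alpha f_v(u)-\Phi(u)},\qquad \Phi(u)=\log\sum_ve^{\alpha f_v(u)}\in[\alpha,\alpha+\log N].$$

Draw independent standard exponential variables $\tau_v$, and assign each $u$ to the centre $v$ that minimizes $\tau_v/\pi_u(v)$. This centre has law $\pi_u$.

For an edge $e=uu'$, let $d_e=\|\pi_u-\pi_{u'}\|_1$. Both endpoints choose a given $v$ with probability at least
$$\frac{\min\{\pi_u(v),\pi_{u'}(v)\}}{\sum_{v'}\max\{\pi_u(v'),\pi_{u'}(v')\}}.$$
Summing over $v$, they choose the same centre with probability at least $(1-d_e/2)/(1+d_e/2)\ge1-d_e$.

A vertex $u$ chooses a centre $v$ with $u\notin U_v$ with probability at most $Ne^{-\alpha}=N^{-2}$. We condition on the event that this happens for no vertex, which has probability at least $1/2$. All classes then have size at most $s$, and $e$ is cut with probability at most $2d_e$. Splitting the classes into connected components cuts no further edges.

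*Step 4: the flow across the cut.* Fix $g=g_z$. By Pinsker's inequality, for every $u$,
$$\frac12\sum_{u'}w_{uu'}d_{uu'}^2\le\sum_{u'}w_{uu'}\sum_v\pi_u(v)\log\frac{\pi_u(v)}{\pi_{u'}(v)}=\alpha\sum_v\pi_u(v)\,Lf_v(u)-L\Phi(u).$$
The right side is at most $\alpha\nu(u)-L\Phi(u)$. Multiply by $g(u)$ and sum over $u$. Using (6), and the fact that $Lg$ is a difference of two probability vectors, we get
$$\sum_{e=uu'}w_ed_e^2\big(g(u)+g(u')\big)\le2\alpha-2\Phi^\top Lg\le8\log N.\tag{7}$$

Summing $Lg$ over superlevel sets of $g$ shows that $|(Jg)_e|\le1$ for every edge. Since $g$ vanishes somewhere, $\max g\le n^{1+\Gamma}$. Let $\omega=1/\sum_ew_e$. The inequality $(y-y')^2/(y+y')\le(y-y')(\log y-\log y')$ for $y,y'>0$ gives
$$\sum_{e=uu'}\frac{w_e\big(g(u)-g(u')\big)^2}{g(u)+g(u')+2\omega}\le\log(g+\omega)^\top Lg\le\log\Big(1+\frac{\max g}\omega\Big)\le C\log n.\tag{8}$$

We also have $2\omega\sum_ew_ed_e^2\le8$. Combining this with (7), (8) and Cauchy–Schwarz yields $\sum_ed_e|(Jg)_e|\le C\log n$, as required. $\square$

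We say that $\phi\in\mathbb R^E$ *touches* a vertex if it is nonzero on an edge at that vertex.

**Proposition 4.6** (Decomposition of electrical flows). *For every admissible graph, there are a finite family $\mathcal F\subset\mathbb R^E$ and a matrix $R\in\mathbb R^{E\times V}$ such that:*

1. *each vertex is touched by at most $Cn^{1/4}\log n$ members of $\mathcal F$;*
2. *every column of $JL^+-R$ lies in the span of $\mathcal F$;*
3. *every column of $R$ has $\ell^1$ norm at most $C\log^8n$.*

*Proof.* Let $r=\lceil n^{1/8}\rceil$ and let $\mathcal P_0$ be the partition into connected components. We obtain $\mathcal P_{j+1}$ by applying Lemma 4.5 to the graph induced on each part $U\in\mathcal P_j$, and we write $T_U$ for the corresponding map. Then $\mathcal P_8$ consists of singletons. Let $L_j$ and $J_j$ be the Laplacian and the flow map of the edges inside parts of $\mathcal P_j$, so that $J_0=J$ and $J_8=0$.

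For each $j<8$ and $U\in\mathcal P_j$, take a basis of the range of $I-T_U$, and put the flows of its elements on the edges inside $U$ into a family $\mathcal F'$. Each vertex is touched by at most $8(4r^2+1)$ members of $\mathcal F'$.

Given $x_0=x$, define $x_{j+1}|_U=T_U(x_j|_U)$ for $U\in\mathcal P_j$, and let $\rho_j=(J_j-J_{j+1})x_{j+1}$. Then
$$J_jx_j=J_j(x_j-x_{j+1})+\rho_j+J_{j+1}x_{j+1}.$$
The first term on the right lies in the span of $\mathcal F'$. Hence so does $Jx-\sum_{j<8}\rho_j$.

Lemma 4.5 gives
$$\mathbb E\big[\|\rho_j\|_1\,\big|\,\mathcal P_0,\dots,\mathcal P_j\big]\le C\log n\,\|L_jx_j\|_1,\qquad\|L_{j+1}x_{j+1}\|_1\le4\|L_jx_j\|_1+2\|\rho_j\|_1 .$$
By induction, the expected $\ell^1$ distance from $Jx$ to the span of $\mathcal F'$ is at most $C\log^8n\,\|Lx\|_1$.

For $x=L^+\delta_z$ we have $\|Lx\|_1\le2$. By Markov's inequality, the distance is then at most $C\log^8n$ with probability at least $1/2$. Let $\mathcal F$ be the union of $\lceil\log_2n\rceil+1$ independent copies of $\mathcal F'$. With positive probability, the bound holds for $\mathcal F$ and all $z$ at once. The remainders form the columns of $R$. $\square$

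### 4.3 Construction of the sparsifier

**Lemma 4.7** (Counting small eigenvalues). *The Laplacian of a graph with $n$ vertices and weights at least one has at most $n\sqrt{2t}$ eigenvalues in $(0,t]$. In particular, its $j$-th smallest nonzero eigenvalue is at least $j^2/(2n^2)$.*

*Proof.* It suffices to treat one component, with $N$ vertices. Walking around a spanning tree gives a sequence of $2N-1$ vertices that uses each tree edge twice. Pulling a function back to this path does not decrease its norm, and the result has energy at most twice the original energy. The $j$-th nonzero eigenvalue of the path is $4\sin^2\big(\pi j/(4N-2)\big)\ge j^2/N^2$. By the min–max principle, that of the component is at least $j^2/(2N^2)$. $\square$

**Lemma 4.8** (Stability). *Let $M,M'$ be positive semi-definite, and suppose that $\|(M'-M)x\|\le\delta|x|_M$ for all $x$, where $\delta\le\delta'\le1/2$. Then $(1-\delta)M\preceq M'\preceq(1+\delta)M$.*

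*If, in addition, $\varphi\ge0$ is concave and operator monotone, and $\varphi(\|M\|)\,\delta^2\vartheta\le\delta'^2\varphi$ on the spectrum of $M$, then*
$$(1-\delta')^3M^2\varphi(M)\preceq M'^2\varphi(M')\preceq(1+\delta')^3M^2\varphi(M).$$

*Proof.* The difference $A=M'-M$ vanishes on $\ker M$. On the orthogonal complement, $\|AM^{-1}\|\le\delta$ because $\vartheta\le1$. The symmetric matrix $M^{-1/2}AM^{-1/2}$ is similar to $AM^{-1}$, so its norm is at most $\delta$. This proves the first claim.

Monotonicity and concavity now give $(1-\delta)\varphi(M)\preceq\varphi(M')\preceq(1+\delta)\varphi(M)$. Thus $x^\top M'^2\varphi(M')x$ lies within a factor $1\pm\delta$ of $\|\varphi(M)^{1/2}(Mx+Ax)\|^2$. Finally,
$$\|\varphi(M)^{1/2}Ax\|^2\le\varphi(\|M\|)\,\delta^2|x|_M^2\le\delta'^2\|\varphi(M)^{1/2}Mx\|^2,$$
and the triangle inequality gives the second claim. $\square$

**Lemma 4.9** (Removing a constant fraction of the edges). *There is an absolute constant $c_0>0$ with the following property. Let $M$ be the Laplacian of an admissible graph with $n$ vertices and $nD$ edges, where $D\ge\sqrt n$. Suppose that its $j$-th nonzero eigenvalue satisfies $\beta_j\ge j^2/(4n^2)$ for all $j$. Let $Z\subseteq\mathbb R^V$ be a subspace of dimension at most $c_0D$.*

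*Then there is $\zeta\in[-1,1]^E$, with at least $c_0nD$ coordinates equal to $-1$, such that $M[\zeta]$ vanishes on $Z$ and*
$$\|M[\zeta]x\|\le C\,\frac{\sqrt n\log^9n}{D}\,|x|_M\qquad\text{for all }x.$$

*Proof.* Let $Z'$ be spanned by the first $\lceil c_0D\rceil$ eigenvectors of $M$ with nonzero eigenvalue, or by all of them if there are fewer. Let $Q$ equal $\vartheta(M)^{-1/2}$ on $(\ker M+Z')^\perp$ and zero on $\ker M+Z'$. Since $1/\vartheta(\beta_j)\le3n/j$,
$$\|Q\|^2\le Cn/D,\qquad\|Q\|_F^2\le Cn\log n.$$

*Selecting edges.* Take $\mathcal F$ and $R$ from Proposition 4.6. Let $A=C\log^8n$ bound the $\ell^1$ norms of the columns of $R$, and let $r_e^\top$ denote its rows. At least half of the edges satisfy $\|r_e\|_1\le2A/D$; call this set $E_1$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence
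$$\sum_{e\in E_1}r_er_e^\top\preceq\frac{2A^2}D\,I.\tag{9}$$
It follows that $\sum_{e\in E_1}\|Qr_e\|^2\le2A^2\|Q\|_F^2/D$. So there is $E_2\subseteq E_1$, with $|E_2|\ge nD/4$, on which
$$\|Qr_e\|^2\le CA^2D^{-2}\log n.\tag{10}$$

*Linear constraints.* Let $\mathcal H$ consist of the vectors $\zeta$ supported on $E_2$ such that
$$\sum_e\zeta_e\phi_eb_e=0\ \text{ for all }\phi\in\mathcal F,\qquad M[\zeta]=0\ \text{ on }Z+Z'.$$
Each $\phi$ imposes one equation for each vertex that it touches. The codimension of $\mathcal H$ in $\mathbb R^{E_2}$ is therefore at most
$$Cn^{5/4}\log n+n(2c_0D+1)\le12c_0|E_2|.$$
We choose $c_0=c_*/12$. For $\zeta\in\mathcal H$, part 2 of Proposition 4.6 gives
$$M[\zeta]M^+Q=\sum_{e\in E_2}\zeta_e\,b_e(Qr_e)^\top=:X(\zeta).$$

*Partial colouring.* The last sum defines $X$ on all of $\mathbb R^{E_2}$. By (9), (10) and $\|\sum_eb_eb_e^\top\|\le n$,
$$\Big\|\sum_{e\in E_2}\|b_e\|^2\,Qr_er_e^\top Q\Big\|\le\frac{CA^2n}{D^2},\qquad\Big\|\sum_{e\in E_2}\|Qr_e\|^2\,b_eb_e^\top\Big\|\le\frac{CA^2n\log n}{D^2}.$$
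For a standard Gaussian vector $g$ in $\mathbb R^{E_2}$, Theorem 2.1 gives $\mathbb E\|X(g)\|\le CA\sqrt n\log n/D$. By Jensen's inequality, the same bound holds for the orthogonal projection of $g$ onto $\mathcal H$.

By Markov's inequality, the set of $\zeta\in\mathcal H$ for which $\|X(\zeta)\|$ is at most twice this bound has Gaussian measure at least $1/2$. Theorem 2.2 provides a point $\zeta$ of this set in the cube, with at least $c_*nD/4\ge c_0nD$ coordinates equal to $-1$.

Since $M[\zeta]$ vanishes on $\ker M+Z'$, we have $M[\zeta]x=X(\zeta)\,\vartheta(M)^{1/2}Mx$ for all $x$. This is the required estimate. $\square$

*Proof of Theorem 3.2.* Let $\eta=n^{3/2}/m\le1$, and let $Z$ be spanned by the eigenvectors of $L$ with eigenvalues in $(0,(m/n^2)^2]$. By Lemma 4.7, $\dim Z\le\sqrt2\,m/n$. Set $D_*=C_1\varepsilon^{-1}(m/n)\log^9n$, with $C_1$ large. If the graph has at most $nD_*$ edges, take $\tilde L=L$.

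Otherwise, start from $L_0=L$. While the graph of $L_i$ has $nD_i>nD_*$ edges, apply Lemma 4.9 with the subspace $Z$ and form the Laplacian $L_i+L_i[\zeta]$. Delete its edges of weight zero, and set aside those of weight less than $n^{-\Gamma}$. The remaining edges define $L_{i+1}$.

We prove by induction that
$$\tfrac12L\preceq L_i\preceq2L,\qquad|x|_{L_i}\le2|x|_L\ \text{ for all }x.\tag{11}$$
Given (11), the weights of $L_i$ are at most $2nW\le n^\Gamma$, and Lemma 4.7 gives the eigenvalue hypothesis of Lemma 4.9. So the next step is well defined.

Also, $|x|_{L_i}\ge cn^{-5/2}\|x\|$ for $x\perp\ker L$. Consequently, the Laplacian $N$ of any reweighted subgraph of total weight at most $n^{2-\Gamma}$ satisfies
$$\|Nx\|\le Cn^{-3/2}|x|_{L_i}.\tag{12}$$
This applies to the edges set aside. Since $D_i\le n$, we obtain
$$\|(L_{i+1}-L_i)x\|\le\delta_i|x|_{L_i},\qquad\delta_i=C\sqrt n\log^9n/D_i .$$

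We have $D_{i+1}\le(1-c_0)D_i$, and every step has $D_i>D_*$. For $C_1$ large, the $\delta_i$ of all steps performed therefore sum to at most $\varepsilon\eta/4\le1/16$. Applying Lemma 4.8 with $\varphi=\vartheta$ to each of these steps gives (11) for $i+1$.

Let $L_{\rm end}$ be the final Laplacian, which has at most $nD_*$ edges. Together with all the edges set aside, it agrees with $L$ on $Z$. By Carathéodory's theorem for cones, we can replace those edges by at most $n\dim Z+1\le2m$ of them, with nonnegative weights, the same total weight and the same action on $Z$. Call the resulting Laplacian $N$, and let $\tilde L=L_{\rm end}+N$.

The first property holds by construction, since $\tilde L$ also vanishes on $\ker L$. By (11) and (12),
$$\|(\tilde L-L)x\|\le\Big(2\sum_i\delta_i+\delta_0\Big)|x|_L\le\varepsilon\eta\,|x|_L .\qquad\square$$

### 4.4 Upper bounds and the threshold

*Proof of Theorem 3.3.* We treat one level at a time. Write $L=L^{(k)}$ and $s=p_k$, and let $\tilde L$ be given by Theorem 3.2. Put
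$$\eta=n^{3/2}/m,\qquad t_*=(m/n^2)^2,\qquad\Delta=nW\ge\|L\|.$$

*Levels with $s\le2$.* Lemma 4.8 with $\varphi=1$, followed by the Löwner–Heinz theorem, gives
$$(1-\varepsilon)^3L^s\preceq\tilde L^s\preceq(1+\varepsilon)^3L^s.\tag{13}$$
For these levels we use the filter $\psi(t)=t^s$.

*Levels with $s>2$.* Since $\vartheta(t)\le\min\{1,\sqrt t\}$, for $t\ge t_*$ we have
$$\Delta^{s-2}\eta^2\vartheta(t)\le\Delta^{s-2}\eta^2\max\{1,t_*^{5/2-s}\}\,t^{s-2}=\kappa_s(m)\,t^{s-2}.\tag{14}$$
Define the concave, operator monotone function
$$\varphi(t)=\Delta^{s-2}\Big[(t/\Delta)^{\min\{s-2,\,1\}}+\eta^2\vartheta(t)\Big].$$
It satisfies $\varphi(t)\ge t^{s-2}$ on $[0,\Delta]$.

For $t\ge t_*/2$, it also satisfies $\varphi(t)\le K_st^{s-2}$ with $K_s=1+2^s\kappa_s(m)$. For the second summand, this follows from (14) applied at $2t$. The first summand equals $t^{s-2}$ if $s\le3$. If $s>3$, it is controlled by the inequality $(\Delta/t_*)^{s-3}\le\kappa_s(m)$.

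We use the filter
$$\psi(t)=\min\{t^2\varphi(t),\,K_st^s\}.$$
Then $L^s\preceq\psi(L)\preceq K_sL^s$, and $\psi(t)=t^2\varphi(t)$ for $t\ge t_*/2$.

Let $Z_0$ be the spectral subspace of $L$ for $[0,t_*]$. The matrices $L$ and $\tilde L$ coincide on $Z_0$, and both preserve $Z_0^\perp$. By the first claim of Lemma 4.8, both have spectrum in $[t_*/2,\infty)$ on $Z_0^\perp$. Since $\varphi(\Delta)\le2\Delta^{s-2}$, the second claim applies on $Z_0^\perp$ with $\delta=\varepsilon\eta$ and $\delta'=2\varepsilon$. Taking $\varepsilon=1/4$, we conclude for every level that
$$\tfrac18\psi(L)\preceq\psi(\tilde L)\preceq4\psi(L).$$

*Encoding.* Round the nonzero weights of $\tilde L$ up to multiples of $n^{-C_2}$. This leaves the kernel unchanged. For symmetric matrices $A$ and $B$, expanding in their two eigenbases gives
$$\|\psi(A)-\psi(B)\|_F\le\operatorname{Lip}(\psi)\,\|A-B\|_F .\tag{15}$$
The Lipschitz constant of $\psi$ on $[0,3\Delta]$ is at most $n^C$. By Lemma 4.7, the nonzero eigenvalues of $\psi(L)$ are at least $(2n^2)^{-s}$. For $C_2$ large, rounding therefore changes $\psi(\tilde L)$ by a factor of at most two. Each edge now takes $C\log n$ bits, so the total size is at most $Cm\log^{10}n$.

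Write $\psi_k$ for the filter of level $k$ and $\tilde L^{(k)}$ for its rounded sparsifier. The decoder returns
$$f(u)=16\sum_{k=1}^q\lambda_k\,u^\top\psi_k(\tilde L^{(k)})\,u.$$
Since $\kappa_s(m)$ is nondecreasing in $s$, we have $\mathcal E\le f\le C(1+\kappa_p(m))\,\mathcal E$.

The labelling scheme returns a minimizer $\tilde u$ of $f$ among the extensions of the labels. If $u$ is any other extension, then $\mathcal E(\tilde u)\le f(\tilde u)\le f(u)\le C(1+\kappa_p(m))\,\mathcal E(u)$. $\square$

*Proof of Corollary 3.4.* By definition, $n^{3/2}\le m_p\le n^2$ and $\kappa_p(m_p)\ge1$. Hence $\kappa_p(\theta m_p)\ge\theta^{-2}$ for $0<\theta\le1$. Part 1 follows from Theorem 3.1 with $m=\theta m_p$, where $\theta$ is small in terms of $K$.

For part 2, consider the instances used in part 1, and normalize $\lambda_q=1$. They are connected, and the nonzero eigenvalues of $\mathcal L$ lie in $[n^{-C},n^C]$. An approximating graph of either kind therefore has polynomially bounded weights. By (15), rounding them to multiples of a suitable negative power of $n$ changes the approximating form by a factor of at most two.

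If every instance had such a graph with at most $m'$ edges, we would obtain a sketch for these instances with distortion $4K$ and size $O(m'\log n)$. Part 1 then gives $m'\ge c_Km_p/\log n$, after decreasing $c_K$.

For part 3, if $m_p=n^2$ we keep all edges. Otherwise $p<3$ and $\kappa_p(m_p)=1$, and we apply Theorem 3.2 with $m=m_p$ to each level. Levels with $s=p_k\le2$ are covered by (13). For $2<s<3$, we have $\kappa_s(m_p)\le1$. By (14), Lemma 4.8 applies on $Z_0^\perp$ with $\varphi(t)=t^{s-2}$, $\delta=\varepsilon\eta$ and $\delta'=\varepsilon$. This gives (13) again, and summing over the levels completes the proof. $\square$

## 5 Conclusion

We have determined, up to logarithmic factors, how much memory is needed to approximate the HOHL energy when its top power exceeds two. Although the HOHL matrix is a signed Laplacian, it does not inherit the sparsification theory of Laplace learning. With the default powers and three or more levels, storing the adjacency matrices of the unweighted skeletons is optimal up to a constant factor. For powers between two and three, a suitably reweighted subgraph is as good as any data structure, up to logarithmic factors.

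Several questions remain. For budgets below $n^{3/2}$, we prove the lower bound but no matching upper bound. Our sparsifier relies on a fixed-point argument, and we do not give an efficient algorithm for finding it. Finally, the lower bounds concern worst-case hypergraphs, in which a dense core carries sparse attachments. It would be useful to know how often this structure appears in hypergraphs built from real attribute data.
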